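# Noise-Independent Test Lengths for Nonparametric Calibration in Cognitive Diagnosis

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nonparametric calibration of the q-vector of a new item has been justified by letting the test grow until every examinee is classified correctly. This article shows that a fixed test is enough, with a length that does not depend on how noisy the items are. The setting is a locally independent latent class model with $K$ binary attributes and positive class proportions. Each bank item is assumed only to be easier for every profile with ideal response 1 than for every profile with ideal response 0. The model is identified, and new items can be calibrated consistently, if the bank has $20K+1$ single-attribute items per attribute, or if every two profiles are separated by $80K^2$ items. Arbitrarily misspecified items may also be present, provided they are a minority among the items separating each pair of profiles. The proportion one half is sharp. Neither $\lfloor\log_2K\rfloor$ items per attribute nor a separation of $K/64$ is sufficient in general. The exact thresholds remain open.

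**KEYWORDS** Cognitive diagnosis; identifiability; nonparametric calibration; order constraints

## Introduction

Cognitive diagnosis describes an examinee by a profile of $K$ binary attributes, and a Q-matrix records the attributes that each item requires. A testing program must supply a new row of this matrix whenever it adds an item to its bank. Ideally the row would be learned from responses, without consulting experts and without choosing a parametric model.

Lim and Drasgow (2017) proposed such a method. Examinees are classified from the bank items by Hamming distance (Chiu & Douglas, 2013), and the new item receives the q-vector whose ideal responses agree best with the data. Their consistency proof uses a result of Wang and Douglas (2015) to classify all examinees correctly, so the test must grow with the sample. It must also grow as the items become noisier. They suggested, without proof, that consistency might survive if some proportion of the bank's Q-matrix were wrong. Later consistency theory for classification-based methods also lets the number of items diverge (Gu & Xu, 2023; Cui, Liu, & Xu, 2025).

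A second line of work treats tests of fixed length (Chen, Liu, Xu, & Ying, 2015; Xu, 2017; Xu & Shang, 2018; Lin & Xu, 2026). A familiar conclusion is that three single-attribute items per attribute identify the model. These results use exact equalities: an attribute that is not listed for an item must have no effect at all on its success probability. The assumptions of Lim and Drasgow are inequalities and supply no such restrictions.

Results for unrestricted latent class models do not need equalities. Allman, Matias, and Rhodes (2009) showed that $2K+1$ binary items identify $2^K$ classes generically, but this gives no guarantee for a given parameter value. Tahmasebi, Motahari, and Maddah-Ali (2018) obtained strict identifiability from $2^{K+1}-1$ items that each distinguish all classes. Gordon and Schulman (2021) gave a more flexible rank condition. Combined with Kruskal's (1977) theorem, it shows that $2^{K+1}-1$ single-attribute items per attribute suffice under inequalities. This exponential bound appears to be the best previously available condition on the Q-matrix alone.

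The purpose of this study is to replace it by a linear bound, to give a quadratic bound for general banks, and to show that no constant bound exists. The main step is a rank theorem for sign patterns. Points with distinct patterns of zero coordinates impose independent conditions on multilinear polynomials, by a triangularity argument (cf. Rónyai, Babai, & Ganapathy, 2001). For patterns of signs this is false, and the question is how many repetitions restore it. The answer given here extends Forster's (2002) sign-rank argument by means of optimal designs (Kiefer & Wolfowitz, 1960), and combines it with Petridis's (2012) proof of Plünnecke's inequality.

The model is described first, followed by the estimator and an example. The results on test length are then summarized and discussed. Formal statements and proofs are in the appendices.

## Cognitive diagnosis models

Let $\mathcal A=\{0,1\}^K$ be the set of profiles, and let $p(\alpha)$ be the population proportion of profile $\alpha$. Each of $I$ examinees answers $J$ bank items and one new item, indexed by $J+1$. With $\theta_j(\alpha)$ denoting the probability of success on item $j$, the response distribution is

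$$\Phi(\omega)(y)=\sum_{\alpha\in\mathcal A}p(\alpha)\prod_{j=1}^{J+1}\theta_j(\alpha)^{y_j}\{1-\theta_j(\alpha)\}^{1-y_j}.\tag{1}$$

The parameter $\omega=(p,\theta)$ is unknown. It lies in the compact set $\Omega$ of all proportions and success probabilities.

### Bank items

The Q-matrix assigns to each bank item a known ideal response $\eta_j:\mathcal A\to\{0,1\}$. A conjunctive item has $\eta_j(\alpha)=\prod_k\alpha_k^{q_{jk}}$, a disjunctive item has $\eta_j(\alpha)=1-\prod_k(1-\alpha_k)^{q_{jk}}$, and a single-attribute item has $\eta_j(\alpha)=\alpha_k$. Any other rule is also allowed.

Item $j$ is called *valid* if there is a number $\tau_j\in[0,1]$, which need not be known, such that

$$\theta_j(\alpha)>\tau_j\ \text{ when }\eta_j(\alpha)=1,\qquad \theta_j(\alpha)<\tau_j\ \text{ when }\eta_j(\alpha)=0.\tag{2}$$

Otherwise it is *misspecified*. A valid item has *margin* $\delta>0$ if $|\theta_j(\alpha)-\tau_j|\ge\delta$ for all $\alpha$.

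The success probability of a valid item may depend on all $K$ attributes. Lim and Drasgow assumed (2) with $\tau_j=1/2$ and a fixed margin. Condition (2) also holds for DINA and DINO items with $1-s_j>g_j$. With the conjunctive rule, it holds for reduced RUM items with penalties below one and for compensatory RUM items with positive slopes.

Item $j$ *separates* $\alpha$ and $\alpha'$ if $\eta_j(\alpha)\ne\eta_j(\alpha')$. A *complete block* is a set of valid items in which every two profiles are separated by some item. For example, one valid single-attribute item for each attribute makes a complete block.

### The new item

The function $\theta_{\rm new}=\theta_{J+1}$ is unrestricted. Its q-vector can be defined in two ways.

- **Definition I.** As in parametric models, $q_k=1$ if $\theta_{\rm new}$ depends on $\alpha_k$.
- **Definition II.** As in the ideal-response approach, $\theta_{\rm new}$ never equals $1/2$, and $q_k=1$ if the indicator of $\theta_{\rm new}(\alpha)>1/2$ depends on $\alpha_k$.

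All results below hold for both definitions.

## Calibration of a new item

### The estimator

The estimator applies Hamming classification to fitted latent classes instead of individual examinees.

*Step 1.* Choose $\tilde\omega\in\Omega$ to minimize $\|\Phi(\tilde\omega)-\hat\Phi\|_\infty$, where $\hat\Phi$ contains the observed proportions of the response patterns.

*Step 2.* For each bank item $j$, let $n_j$ be the number of profiles with $\eta_j=1$. Give score 1 to the $n_j$ fitted classes with the highest success probabilities and score 0 to the others, breaking ties arbitrarily.

*Step 3.* Label each fitted class with the profile whose ideal responses are closest to its scores in Hamming distance. Call the relabeled parameter $\hat\omega$. If the labels are not distinct, set $\hat\omega=\tilde\omega$.

*Step 4.* Under Definition I, set $\hat q_k=1$ if changing $\alpha_k$ changes $\hat\theta_{\rm new}(\alpha)$ by more than $I^{-1/4}$ for some $\alpha$. Under Definition II, set $\hat q_k=1$ if the indicator of $\hat\theta_{\rm new}(\alpha)>1/2$ depends on $\alpha_k$.

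### An illustrative example

Table 1 shows what can go wrong. There are two attributes and one valid item for each. The vector $c$ is orthogonal to $1$, $\theta_1$, $\theta_2$, and $\theta_1\theta_2$, and the two candidates for the new item satisfy $p(\theta'_{\rm new}-\theta_{\rm new})=.015c$. They therefore give the same response distribution, although their q-vectors are $(1,1)$ and $(0,1)$. Even knowledge of $p$, $\theta_1$, and $\theta_2$ would not resolve the ambiguity.

**Table 1.** Two new items that a valid bank cannot distinguish.

| $\alpha$ | $p$ | $\theta_1$ | $\theta_2$ | $c$ | $\theta_{\rm new}$ | $\theta'_{\rm new}$ |
|---|---|---|---|---|---|---|
| (0, 0) | .20 | .40 | .05 | 2 | .05 | .20 |
| (1, 0) | .45 | .60 | .45 | −6 | .40 | .20 |
| (0, 1) | .05 | .10 | .95 | 1 | .40 | .70 |
| (1, 1) | .30 | .90 | .55 | 3 | .55 | .70 |

## Required test length

Suppose that all proportions are positive and that, for every two profiles, a strict majority of the separating items is valid. Theorem 2 in Appendix A shows that any one of the sufficient conditions in Table 2 identifies the whole model. With $J$ fixed, $\hat\omega$ then converges at rate $I^{-1/2}$, and $P(\hat q=q)\to1$. The last column comes from Theorem 3 in Appendix B.

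**Table 2.** Numbers of valid items, with $\ell=1+\lceil\log_2(1/\delta)\rceil$.

| Items counted | Sufficient at any noise level | Sufficient with margin $\delta$ | Not sufficient in general |
|---|---|---|---|
| Single-attribute items per attribute | $20K+1$ | $4\lceil\ell\log_2(2K)\rceil+1$ | $\lfloor\log_2K\rfloor$, for $K\ge2$ |
| Items separating each pair of profiles | $80K^2$ | $9\ell K$ | $K/64$, for $K\ge5$, even with margin $1/21$ |

The bounds that hold at any noise level are the main result. They cannot be obtained by classifying examinees accurately. If an attribute is measured only by $m$ DINA items with success probabilities $1/2\pm\delta$, two profiles differing in that attribute have response distributions on the bank within $2m\delta$ in total variation. As $\delta$ decreases, classification approaches chance, yet calibration remains consistent with $m=20K+1$.

The majority condition settles the misspecification question for this estimator. In a sufficiently long bank of single-attribute items, any proportion below one half of the items for each attribute may be wrong in an arbitrary way. At one half, no estimator is always consistent.

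## Discussion

Under order constraints alone, a condition on the Q-matrix of polynomial size guarantees identification. Noisier items may require more examinees, but they do not require more items than this condition specifies. Lim and Drasgow assumed that every two profiles are separated by a proportion $\lambda$ of the items. Under that assumption any fixed $J\ge80K^2/\lambda$ suffices, and no relation between $I$ and $J$ is needed.

The rule of three items per attribute does depend on exact equalities. Without them, it fails from $K=8$ onward.

The uniqueness argument uses only that there are at most $2^K$ classes, so it also applies outside cognitive diagnosis. Consider a mixture of $N\ge2$ binary product distributions with positive weights, and choose for each coordinate a threshold that no component's mean equals. The mixture is identifiable up to the order of its components if every two components lie on opposite sides of at least $80\lceil\log_2N\rceil^2$ thresholds.

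Several limitations remain. For a fixed margin $\delta\le1/21$, the separation that guarantees calibration is of exact order $K$. Without a margin, the upper and lower bounds in Table 2 do not match. Success probabilities are assumed to depend on the examinee only through the profile. The constant in the convergence rate is not explicit, and Step 1 is a global optimization for which no efficient algorithm is claimed.

## Appendix A. Identification and consistency with a fixed test

The numbers $K$ and $J$ and the ideal responses of the bank are fixed. The following assumptions are used.

**A1.** The response vectors of the $I$ examinees are independent draws from (1).

**A2.** $p(\alpha)>0$ for every $\alpha$.

**A3.** For every two profiles, more of the items separating them are valid than are misspecified.

**A4.** At least one of the following holds, where $\ell=1+\lceil\log_2(1/\delta)\rceil$.

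- (a) The bank contains $20K+1$ disjoint complete blocks.
- (b) Every two profiles are separated by at least $80K^2$ valid items.
- (c) Every two profiles are separated by at least $9\ell K$ valid items with margin $\delta$.
- (d) Every attribute has at least $4\lceil\ell\log_2(2K)\rceil+1$ valid single-attribute items with margin $\delta$.

The analyst need not know which items are valid.

For subspaces $V,W$ of $\mathbb R^{\mathcal A}$, let $VW$ be the span of the pointwise products $vw$. Powers are defined accordingly, and $W^0$ is the space of constants. The restriction of $V$ to $T\subseteq\mathcal A$ is written $V|_T$. For $V$ containing the constants, define

$$\beta(V)=\max_{\emptyset\ne T\subseteq\mathcal A}\frac{|T|}{\dim V|_T}.$$

Thus $1\le\beta(V)\le2^K$, and enlarging $V$ cannot increase $\beta(V)$.

For a valid item put $x_j=\theta_j-\tau_j$. This function never vanishes, and its sign is $2\eta_j-1$. For a set $B$ of valid items, let $W(B)$ be the span of the products $x_S=\prod_{j\in S}x_j$ over $S\subseteq B$, with $x_\emptyset=1$. For disjoint sets, $W(B\cup B')=W(B)W(B')$.

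The space $W(B)$ is also the span of the functions $\alpha\mapsto P(Y_B=y\mid\alpha)$. Hence $W(B)=\mathbb R^{\mathcal A}$ exactly when the $2^K$ conditional distributions of $Y_B$ are linearly independent.

The first proposition is a version of the scaling theorem of Barthe (1998) and Forster (2002). A proof is included for completeness.

**Proposition 1.** *Let $U$ contain the constants, let $T$ attain $\beta=\beta(U)$, and let $\lambda>1/\beta$. There is a positive function $w$ on $T$ such that every $u\in w\,U|_T$ satisfies $\|u\|_\infty\le\lambda\|u\|_1$.*

*Proof.* Let $n=|T|$, and let the columns of $A$ be a basis of $U|_T$. For $h\in\mathbb R^T$ define

$$F(h)=\log\det\{A^\top\operatorname{diag}(e^h)A\}-\beta^{-1}\sum_ah_a.$$

Order the rows so that $h_1\ge\dots\ge h_n$, and let $\rho_i$ be the rank of the first $i$ rows. Then $\rho_i\ge i/\beta$, with equality for $i=n$. The rows at which the rank increases form a nonsingular square submatrix $A_G$, and

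$$\sum_{a\in G}h_a=\sum_{i<n}\rho_i(h_i-h_{i+1})+\rho_nh_n\ge\beta^{-1}\sum_ah_a.$$

By the Cauchy–Binet formula, $F(h)\ge\log(\det A_G)^2$. There are finitely many choices of $G$, so $F$ is bounded below. Minimizing $F(h)+\epsilon(1+\|h\|_2^2)^{1/2}$ therefore gives a point where $\|\nabla F\|_2\le\epsilon$. Take $\epsilon=\lambda-1/\beta$.

At this point put $w=e^{h/2}$, and let $P$ be the orthogonal projection onto $w\,U|_T$. Since $\partial F/\partial h_a=P_{aa}-1/\beta$, we have $P_{aa}\le\lambda$. For $u$ in the range of $P$,

$$u(a)^2\le P_{aa}\|u\|_2^2\le\lambda\|u\|_\infty\|u\|_1.$$

Maximizing over $a$ proves the claim. □

The next proposition is the central inequality. When $V$ consists of the constants, it is Forster's square-root bound. The extension to general $V$ allows the bound to be iterated.

**Proposition 2.** *Let $W=W(B)$ for a complete block $B$, and let $V$ contain the constants. Then*

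$$\beta(V^2W)\le\beta(V)^{1/2}.$$

*Proof.* First we show that every subspace $E\subseteq\mathbb R^T$ of dimension $r\ge1$ contains functions $f_b$, $b\in T$, with

$$\sum_bf_b(a)^2\le1\quad\text{for all }a\in T,\qquad\sum_bf_b(b)^2=r.\tag{3}$$

Let $v_a\in\mathbb R^r$ be the rows of a basis matrix of $E$. Following Kiefer and Wolfowitz, choose a probability vector $\mu$ that maximizes the determinant of $M=\sum_a\mu_av_av_a^\top$. Differentiating $\log\det\{(1-t)M+tv_av_a^\top\}$ at $t=0$ gives $v_a^\top M^{-1}v_a\le r$. These quantities have $\mu$-average $r$, so equality holds whenever $\mu_a>0$. The functions $f_b(a)=(\mu_b/r)^{1/2}v_b^\top M^{-1}v_a$ then satisfy (3).

Now let $U=V^2W$, let $T$ attain $\beta=\beta(U)$, and put $r=\dim V|_T$. Fix $\lambda>1/\beta$ and take $w$ from Proposition 1. Let $P$ be the orthogonal projection onto $w\,U|_T$.

For $S\subseteq B$, let $\chi_S$ be the sign of $x_S$ on $T$. Apply (3) to the $r$-dimensional space $E=(w|x_S|)^{1/2}\,V|_T$. Each function $\chi_Sf_b^2$ has the form $wx_Sv^2$ with $v\in V|_T$, so it belongs to $w\,U|_T$. Proposition 1 gives $\|f_b^2\|_1\ge f_b(b)^2/\lambda$.

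It follows that $u=\chi_S\sum_bf_b^2$ belongs to $w\,U|_T$, with $\|u\|_\infty\le1$ and $\|u\|_1\ge r/\lambda$. Therefore

$$\|P\chi_S\|_2^2\ge\frac{\langle\chi_S,u\rangle^2}{\|u\|_2^2}=\frac{\|u\|_1^2}{\|u\|_2^2}\ge\|u\|_1\ge\frac r\lambda.\tag{4}$$

Choose $S$ uniformly among the subsets of $B$. Because $B$ is complete,

$$\mathbb E\,\chi_S(a)\chi_S(b)=\prod_{j\in B}\frac{1+\operatorname{sign}\{x_j(a)x_j(b)\}}2=\mathbf 1\{a=b\}.$$

The left side of (4) thus has mean $\operatorname{tr}P=|T|/\beta$. Since $r\ge|T|/\beta(V)$, we obtain $\beta\le\lambda\beta(V)$. Let $\lambda$ decrease to $1/\beta$. □

Because $W^{2t-1}=(W^{t-1})^2W$, induction gives

$$\log_2\beta(W^{t-1})\le K/t\qquad(t=1,2,4,8,\dots).\tag{5}$$

Powers of $W$ correspond to exactly parallel copies of a block, which a bank need not contain. The next proposition transfers (5) to unrelated blocks.

**Proposition 3.** *Let $W=W(B)$ for a set $B$ of valid items, and let $V$ contain the constants. For every $n\ge1$,*

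$$\beta(VW)^n\le\beta(V)^{n-1}\beta(W^n).$$

*Proof.* Let $T$ attain $\beta=\beta(VW)$. In this proof all dimensions refer to restrictions to $T$. Choose a nonzero subspace $X\subseteq V|_T$ that minimizes $\kappa=\dim(XW)/\dim X$. Then

$$\kappa\le\dim(VW)/\dim V\le\beta(V)/\beta.$$

We use Petridis's argument in linear form (cf. Lecouvey, 2014). Let $z_1,\dots,z_s$ be functions that never vanish. Put $Z_i=\operatorname{span}(z_1,\dots,z_i)$, with $Z_0=\{0\}$, and $X_i=\{f\in X:z_if\in XZ_{i-1}\}$. Then

$$\dim(XZ_i)-\dim(XZ_{i-1})=\dim X-\dim X_i.$$

The space $z_iX_iW$ lies in both $z_iXW$ and $XZ_{i-1}W$. Hence

$$\dim(XZ_iW)-\dim(XZ_{i-1}W)\le\dim(XW)-\dim(X_iW)\le\kappa(\dim X-\dim X_i).$$

Summing gives $\dim(XZ_sW)\le\kappa\dim(XZ_s)$. Every power of $W$ is spanned by functions that never vanish, so

$$\dim(XW^n)\le\kappa^{n-1}\dim(XW).\tag{6}$$

Let $T'$ be the set of points where some member of $X$ is nonzero. A generic member of $X$ is nonzero on all of $T'$, so

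$$\dim(XW^n)\ge\dim W^n|_{T'}\ge|T'|/\beta(W^n).$$

Also, $XW$ lies in the kernel of the restriction map from $(VW)|_T$ onto $(VW)|_{T\setminus T'}$. Thus

$$\dim(XW)\le|T|/\beta-|T\setminus T'|/\beta=|T'|/\beta.$$

Substitution in (6) gives $\beta\le\kappa^{n-1}\beta(W^n)$. The bound on $\kappa$ completes the proof. □

**Proposition 4.** *If $B$ is a union of $10K$ disjoint complete blocks, then $W(B)=\mathbb R^{\mathcal A}$.*

*Proof.* Let $W_1,W_2,\dots$ be the spaces of the blocks. Put $D_i=K^{-1}\log_2\beta(W_1\cdots W_i)$, a nonincreasing sequence in $[0,1]$. For a power of two $t\ge2$, Proposition 3 with $n=t-1$ and (5) give

$$D_{i+1}\le D_i-\frac{D_i-1/t}{t-1}.$$

If $D_i>0$, choose $t$ so that $y=tD_i\in[3/2,3)$, which forces $t\ge2$. The decrease is then at least $D_i^2(y-1)/y^2\ge2D_i^2/9$. Hence $D_{i+1}\le D_i/(1+2D_i/9)$, and by induction

$$D_i\le\frac1{1+2i/9}.$$

In particular $KD_{5K}<1$. The first $5K$ blocks and the last $5K$ blocks therefore give spaces $V$ and $V'$ with $\beta(V)<2$ and $\beta(V')<2$. It remains to observe that

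$$\beta(V)<2\ \text{ and }\ \beta(V')<2\quad\Longrightarrow\quad VV'=\mathbb R^{\mathcal A}.\tag{7}$$

Indeed, suppose that $c\ne0$ is orthogonal to $VV'$, and let $T$ be its support. Then $V|_T$ and $c\,V'|_T$ are orthogonal subspaces of $\mathbb R^T$, each of dimension greater than $|T|/2$. This is impossible. □

**Proposition 5.** *Under A4, there are disjoint sets $B_1,B_2,B_3$ of valid items such that $W(B_1)=W(B_2)=\mathbb R^{\mathcal A}$, and no two profiles have the same vector of success probabilities on $B_3$.*

*Proof.* (a) Apply Proposition 4 twice, and use the remaining block as $B_3$.

(b) Assign the valid items independently and uniformly to $L=20K+1$ groups. The probability that some group fails to separate some pair is at most $L\,2^{2K-1}e^{-80K^2/L}$. This is below one, because $\log(L\,2^{2K-1})\le3.75K$ and $L\le21K$. Thus A4(a) holds.

For the remaining cases we use a geometric grid of scales, in the spirit of Newman (1964). Consider only items with margin $\delta$. Choose $s_j$ independently and uniformly from $\{1,1/2,\dots,2^{1-\ell}\}$, and let $e_j(a)$ be the unit vector in the direction $(s_j,x_j(a))$. For a set $B$ of these items define

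$$G_B(a,b)=\prod_{j\in B}\langle e_j(a),e_j(b)\rangle.$$

This symmetric matrix has unit diagonal. Each row is a member of $W(B)$ multiplied by the same positive function. Hence the rank of its $T\times T$ submatrix is at most $\dim W(B)|_T$.

Suppose that $x_j(a)=u>0$ and $x_j(b)=-v<0$. Since $\sqrt{uv}\in[\delta,1]$, the ratio $s_j/\sqrt{uv}$ lies in $[2^{-1/2},2^{1/2}]$ with probability at least $1/\ell$. On that event, the cotangent of the angle between $e_j(a)$ and $e_j(b)$ has absolute value

$$\frac{|s_j^2-uv|}{s_j(u+v)}\le\frac1{2\sqrt2},$$

so its squared cosine is at most $1/9$. Therefore $\mathbb E\langle e_j(a),e_j(b)\rangle^2\le1-8/(9\ell)$ whenever $j$ separates $a$ and $b$.

(c) Assign the items independently and uniformly to three groups. The expected sum of the squared off-diagonal entries of the three matrices is at most

$$3\cdot4^K\{1-8/(27\ell)\}^{9\ell K}\le3\cdot4^Ke^{-8K/3}<1.$$

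For some outcome, each matrix is at Frobenius distance less than one from the identity and so is nonsingular. All three groups then satisfy $W(B)=\mathbb R^{\mathcal A}$.

(d) Let $B$ contain $m=\lceil\ell\log_2(2K)\rceil$ items per attribute, so that $\{1-8/(9\ell)\}^m\le1/(2K)$. For every nonempty $T$,

$$\mathbb E\sum_{a,b\in T}G_B(a,b)^2\le|T|\{1+1/(2K)\}^K<2|T|.$$

The rank of a symmetric matrix is at least its squared trace divided by its squared Frobenius norm. Thus $\dim W(B)|_T>|T|/2$, and $\beta(W(B))<2$. Apply (7) to two pairs of such sets, and use one further item per attribute for $B_3$. □

The following special case of Kruskal's (1977) theorem is applied as in Allman et al. (2009).

**Theorem 1.** *Let $A_1,\dots,A_N$ be linearly independent vectors, let $A'_1,\dots,A'_N$ be linearly independent vectors, and let every two of $C_1,\dots,C_N$ be linearly independent, where $N\ge2$. Then every expression of $\sum_aA_a\otimes A'_a\otimes C_a$ as a sum of $N$ product tensors has the same terms, up to order.*

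The main theorem can now be proved.

**Theorem 2.** *Suppose that A1 holds and that $\omega$ satisfies A2–A4.*

*(i) Any $\omega'\in\Omega$ with $\Phi(\omega')=\Phi(\omega)$ equals $\omega$ up to a permutation of the classes. If $\omega'$ also satisfies A3, then $\omega'=\omega$.*

*(ii) For every compact set $\Omega_0$ of parameters satisfying A2–A4, there is $c_0>0$ such that, for all $\omega\in\Omega_0$, $I\ge1$, and $\epsilon>0$,*

$$P(\|\hat\omega-\omega\|_\infty>\epsilon)\le2^{J+2}e^{-c_0I\epsilon^2}.$$

*(iii) Under either definition of the q-vector, $P(\hat q=q)\to1$ as $I\to\infty$ with $J$ fixed.*

*Proof.* (i) Take $B_1,B_2,B_3$ from Proposition 5. For each profile $a$, let $A_a$ and $A'_a$ be the conditional response distributions on $B_1$ and $B_2$. Let $C_a$ be $p(a)$ times the conditional distribution on all remaining items, including the new one. Then

$$\Phi(\omega)=\sum_aA_a\otimes A'_a\otimes C_a.$$

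The $C_a$ are positive multiples of distinct probability vectors, so Theorem 1 applies. Each term determines a class proportion and all success probabilities of that class. This proves the first assertion.

Apply Step 2 to the true classes. The scores of class $a$ equal $\eta_j(a)$ on every valid item. For $b\ne a$, the distance from these scores to the ideal responses of $b$, minus their distance to those of $a$, is at least

$$\#\{\text{valid items separating }a,b\}-\#\{\text{misspecified items separating }a,b\}>0.\tag{8}$$

Step 3 therefore returns the true labels, however ties are broken. If $\omega'$ satisfies A3, the same scores also return its labels. Hence $\omega'=\omega$.

(ii) We first show that the derivative of the polynomial map $\Phi$ is injective at $\omega$. A direction in its kernel satisfies

$$\sum_a\bigl(\dot A_a\otimes A'_a\otimes C_a+A_a\otimes\dot A'_a\otimes C_a+A_a\otimes A'_a\otimes\dot C_a\bigr)=0.$$

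Let $\varphi_b$ and $\psi_b$ be any linear functionals with $\varphi_b(A_a)=\psi_b(A'_a)=\mathbf 1\{a=b\}$. Applying $\varphi_b\otimes\psi_a$ for $a\ne b$ gives

$$\varphi_b(\dot A_a)\,C_a+\psi_a(\dot A'_b)\,C_b=0,$$

so both coefficients vanish. The possible choices of $\varphi_b$, over all $b\ne a$, span the functionals that vanish at $A_a$. Hence $\dot A_a$ is a multiple of $A_a$. Its entries sum to zero, so $\dot A_a=0$. Likewise $\dot A'_a=0$, and then $\dot C_a=0$. Taking total masses and marginals shows that the direction is zero.

Let $\Lambda$ denote the relabeling in Steps 2 and 3. We claim that for some constant $C$,

$$\|\Lambda(\omega')-\omega\|_\infty\le C\|\Phi(\omega')-\Phi(\omega)\|_\infty\qquad(\omega\in\Omega_0,\ \omega'\in\Omega).\tag{9}$$

Otherwise there are pairs $(\omega_n,\omega'_n)$ violating (9) with $C=n$. Along a subsequence, $\omega_n\to\omega\in\Omega_0$ and $\omega'_n\to\omega'$, with $\Phi(\omega')=\Phi(\omega)$. By (i), $\omega'$ is a permutation of $\omega$.

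The inequalities (2) are strict. For large $n$, the scores computed from $\omega'_n$ are therefore correct on every item that is valid for $\omega$. By (8), $\Lambda(\omega'_n)\to\omega$. Relabeling does not change $\Phi$, so any limit point of the normalized differences $\Lambda(\omega'_n)-\omega_n$ is a nonzero vector in the kernel of the derivative at $\omega$. This contradiction proves (9).

Step 1 and (9) give $\|\hat\omega-\omega\|_\infty\le2C\|\hat\Phi-\Phi(\omega)\|_\infty$. Hoeffding's inequality for each of the $2^{J+1}$ response patterns proves (ii) with $c_0=1/(2C^2)$.

(iii) Take $\Omega_0=\{\omega\}$. Under Definition I, for large $I$ we have $\hat q=q$ whenever $\|\hat\omega-\omega\|_\infty\le I^{-1/4}/2$. Under Definition II, we have $\hat q=q$ whenever $\|\hat\omega-\omega\|_\infty<\min_\alpha|\theta_{\rm new}(\alpha)-1/2|$. By (ii), both events have probability tending to one. □

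## Appendix B. Banks that cannot calibrate

A bank is called *ambiguous* if two parameters satisfying A2 give the same response distribution but different q-vectors for the new item, under both definitions. No estimator is consistent at both parameters. Write $\alpha^*=(0,1,\dots,1)$, and assume $K\ge2$.

**Proposition 6.** *Fix the success probabilities of the bank. Suppose that $c(\alpha^*)\ne0$ and $\sum_\alpha c(\alpha)P(y\mid\alpha)=0$ for every pattern $y$ of bank responses. Then the bank is ambiguous, with the same $p$ and the same bank probabilities in both parameters.*

*Proof.* Scale $c$ so that $c(\alpha^*)=1$. Put $\pi(\alpha^*)=2$ and $\pi(\alpha)=1+8|c(\alpha)|$ elsewhere, and let $p$ be proportional to $\pi$. Define

$$\theta'_{\rm new}(\alpha)=\tfrac14+\tfrac12\prod_{k\ge2}\alpha_k,\qquad\theta_{\rm new}=\theta'_{\rm new}-c/\pi.$$

The two response distributions agree because $p(\theta'_{\rm new}-\theta_{\rm new})$ is proportional to $c$.

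We have $\theta_{\rm new}(\alpha^*)=1/4$, and the two functions differ by less than $1/8$ elsewhere. Thus $\theta_{\rm new}$ is above $1/2$ at $(1,\dots,1)$ and below $1/2$ at every other profile. Its q-vector is $(1,\dots,1)$, whereas that of $\theta'_{\rm new}$ is $\alpha^*$. □

The next construction defeats one more item per attribute each time the number of attributes doubles.

**Proposition 7.** *For every $m\ge0$, one can choose a point $x$ in each open orthant of $\mathbb R^{2^m}$, and nonzero weights $c(x)$, such that $\sum_xc(x)f(x)=0$ for every polynomial $f$ of degree at most $m$ in each variable.*

*Proof.* For $m=0$, take the points $\pm1$ with weights $\pm1$. Let $m\ge1$, and suppose the statement holds for $m-1$.

For real $z\ne0$, let $u_\pm=z\pm\sqrt{z^2+1}$, so that $u_\pm^2=2zu_\pm+1$ and $u_+u_-=-1$. Put

$$v_\pm=\frac{u_\pm-1}{u_\pm+1},\qquad\gamma_\pm=\pm\frac{(u_\pm+1)^m}{u_\pm^m\sqrt{z^2+1}}\ne0.$$

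The two pairs $(u_\pm,v_\pm)$ have signs $(+,+)$ and $(-,-)$ if $z>0$. They have signs $(+,-)$ and $(-,+)$ if $z<0$.

For integers $i$, let $R_i(z)=(u_+^i-u_-^i)/\sqrt{z^2+1}$. Then

$$R_0=0,\qquad R_1=2,\qquad R_{i+1}=2zR_i+R_{i-1},\qquad R_{-i}=(-1)^{i+1}R_i.$$

Hence $R_i$ is a polynomial of degree at most $m-1$ whenever $|i|\le m$. For $0\le e,e'\le m$, the expression $u^{e-m}(u-1)^{e'}(u+1)^{m-e'}$ is a linear combination of the powers $u^i$ with $|i|\le m$. It follows that

$$\gamma_+u_+^ev_+^{e'}+\gamma_-u_-^ev_-^{e'}\tag{10}$$

is a polynomial in $z$ of degree at most $m-1$.

Now replace each coordinate $z$ of each old point by either of the pairs $(u_\pm,v_\pm)$, in all possible ways. Multiply the old weight by the corresponding factors $\gamma_\pm$. This gives exactly one point in each orthant of $\mathbb R^{2^m}$, with a nonzero weight.

Consider a monomial of degree at most $m$ in each new variable. Summing it over the replacements of one old point gives the old weight times a product of expressions (10). That product is a polynomial of degree at most $m-1$ in each old coordinate. Its weighted sum over the old points is zero by induction. □

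**Theorem 3.** *Each of the following holds.*

*(i) If $1\le m\le\log_2K$, the bank consisting of $m$ single-attribute items per attribute is ambiguous, with all items valid.*

*(ii) If $K\ge5$, there is an ambiguous bank of conjunctive and disjunctive items in which every two profiles are separated by at least $K/64$ items. All its items are valid with margin $1/21$.*

*(iii) If $K\ge2$ and $m\ge1$, the bank consisting of $2m$ single-attribute items per attribute is ambiguous when half of the items for each of two attributes may be misspecified.*

*In every case, the valid items have $\tau_j=1/2$.*

*Proof.* (i) Index the points $x$ of Proposition 7 by the first $2^m$ attributes, so that $x_k>0$ exactly when $\alpha_k=1$. For $k\le2^m$, give every item for attribute $k$ the success probability $1/2+\epsilon x_k$, with $\epsilon>0$ small. For larger $k$, use $1/4+\alpha_k/2$.

Place the weights $c$ on the profiles with $\alpha_k=1$ for all $k>2^m$. On these profiles, every response probability is a polynomial of degree at most $m$ in each $x_k$. The weight at $\alpha^*$ is nonzero, so Proposition 6 applies.

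(ii) Let $n=\lfloor(K-1)/4\rfloor$ and $d=\lfloor n/16\rfloor+1$, so that $d\ge K/64$. A maximal binary code of length $2n$ and minimum distance at least $d$ has at least

$$4^n\Big/\sum_{i<d}\binom{2n}i\ \ge\ 4^{n\{1-H(1/32)\}}\ >\ 3^n$$

words. Here $H$ is binary entropy, and $H(1/32)<.201$.

Split each word into $n$ pairs of bits. Map the pairs $11$, $10$, $00$, and $01$ to

$$(x,x')=(2,\tfrac13),\quad(\tfrac12,-\tfrac13),\quad(-\tfrac12,-3),\quad(-2,3),$$

respectively. This defines functions $x_1,\dots,x_{2n}$ on all binary words, with signs that record the bits. Every pair satisfies $xx'+x'-x+1=0$, so the multilinear products span a space of dimension at most $3^n$.

Some nonzero function $c$ on the code is therefore orthogonal to all these products. After complementing suitable bit positions and negating the corresponding $x_i$, we may assume that the word $\mathbf 1$ is in the code and that $c(\mathbf 1)\ne0$.

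Map $\mathbf 1$ to $\alpha^*$, and map every other codeword $z$ to the profile $(1,z,\mathbf 1-z,1,\dots,1)$. No two profiles in the image $T$ are comparable in the coordinatewise order. For each $i\le2n$, include a single-attribute item for attribute $i+1$ with success probability

$$\tfrac12+\tfrac17x_i(\alpha_2,\dots,\alpha_{2n+1}).$$

These items have margin $1/21$, and at least $d$ of them separate any two members of $T$.

Next add items that are constant on $T$, with success probabilities $1/4+\eta_j/2$.

- For each profile $\gamma$ such that no $t\in T$ satisfies $t\ge\gamma$, add $d$ conjunctive items with q-vector $\gamma$.
- For each profile $\gamma$ such that no $t\in T$ satisfies $t\le\gamma$, add $d$ disjunctive items with q-vector $\mathbf 1-\gamma$.

Every profile outside $T$ is of at least one of these kinds, since members of $T$ are incomparable. Suppose that $\gamma$ is of the first kind and $\alpha\ne\gamma$. If $\alpha\not\ge\gamma$, the items for $\gamma$ separate the pair. If $\alpha\ge\gamma$, then $\alpha$ is also of the first kind, and its items separate the pair. The second kind is symmetric.

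Thus every pair is separated by at least $d$ items. The added items are constant on $T$, so Proposition 6 applies to $c$, transferred to $T$ and extended by zero.

(iii) Let $p$ be uniform. Among the items listed for attribute 1, give $m$ the success probability $1/4+\alpha_1/2$ and the other $m$ the probability $1/4+\alpha_2/2$. Do the same for the items listed for attribute 2. Give the items for each attribute $k>2$ the probability $1/4+\alpha_k/2$, and give the new item the probability $1/4+\alpha_1/2$.

Interchanging the first two attributes leaves the response distribution unchanged. Exactly half of the items listed for each of these two attributes are valid both before and after the interchange. The new item requires only attribute 1 in the first parameter and only attribute 2 in the second. □
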